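# What Bootstrap Smoothing Does to $C_p$ in Nested Normal Regression

Claude

*Autonomous unpublished manuscript*

Bootstrap smoothing, or bagging, is meant to stabilize estimators that involve model selection. We ask what it does to $C_p$ when the list of nested models is long. Errors are normal and homoscedastic, and the largest model, with $K$ regressors, is correct. Both $K$ and the reciprocal of the largest leverage grow faster than any power of $\log n$, and rare ill-conditioned resamples are redrawn. Resampling cases cancels the $C_p$ penalty, leaving a driftless random walk restrained only by the sum of squared leverages. For a balanced design and a true model of fixed size, the selected size follows the arcsine law when $K\ll n^{2/3}$, and a Chernoff-type law on the scale $n^{2/3}$ for longer lists. For balanced designs we also find the exact asymptotics of the smallest risk that the smoothed fit has at any mean vector. It is of order $\min(K,n^{2/3})$, whereas unsmoothed $C_p$ has bounded risk when the true model has fixed size. Larger penalties, AIC, and the parametric bootstrap are also treated.

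KEY WORDS: AIC; Arcsine law; Bagging; Cube-root asymptotics; Leverage; Model averaging; Random walk.

## 1. INTRODUCTION

An estimator that begins by choosing a model jumps whenever the choice changes. Efron (2014) removed the jumps by *bootstrap smoothing*, or *bagging* (Breiman 1996): resample the cases, repeat the selection and the fit, and average. His main example used $C_p$ (Mallows 1973) to choose among six nested polynomial regressions. $C_p$ itself is almost indifferent to the length of such a list. If a small model is true, its risk stays bounded however many superfluous models follow (Kneip 1994). *Does the smoothed estimator inherit this property?*

Table 1 suggests that it does not. In their discussion of Efron's article, Gupta and Lahiri (2014) simulated from a cubic regression and recorded how often bootstrap samples chose each degree up to ten. The frequencies do not die away. They fall and then rise again, much as the location of the maximum of a random walk with no drift does.

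Table 1. Percentage of times that $j$ of seven superfluous terms are selected. The first two rows are from Gupta and Lahiri (2014, Table 1), with $n=200$. The last two give the exact distribution of the location of the maximum of a seven-step random walk (Remark D)

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Bootstrap $C_p$ | 37.3 | 11.1 | 9.5 | 8.5 | 7.7 | 7.7 | 8.7 | 9.7 |
| Bootstrap AIC | 32.9 | 10.3 | 9.2 | 8.6 | 8.0 | 8.2 | 10.2 | 12.5 |
| Steps $2\chi_1^2-2$ | 32.9 | 11.2 | 8.9 | 8.1 | 8.0 | 8.4 | 9.5 | 12.9 |
| Steps $\chi_1^2-2$ | 72.4 | 11.5 | 5.9 | 3.6 | 2.4 | 1.7 | 1.3 | 1.1 |

A useless regressor lowers the residual sum of squares by $\sigma^2\chi_1^2$ and is charged $2\sigma^2$. A bootstrap sample carries twice the noise, so there the reduction is about $2\sigma^2\chi_1^2$, and on average it pays the charge exactly. The outcome is then decided by a second-order term. Section 2 identifies this term as the sum of the squared leverages, and Section 3 derives the limit law of the selected model size.

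The main result, in Section 4, is a floor on the risk of the smoothed fit $\tilde\mu$ that holds at every mean vector $\mu$ in the largest model. For example, take polynomial regression at $n$ Chebyshev points, with normal errors and up to $K=\lfloor n^a\rfloor$ terms. Then

$$\inf_\mu E\|\tilde\mu-\mu\|^2\sim\begin{cases}\rho_0\,\sigma^2K, & 0<a<2/3,\\ 2\rho_\infty\,\sigma^2n^{2/3}, & 2/3<a<1,\end{cases}\tag{1.1}$$

where $\rho_0$ and $\rho_\infty$ are positive constants defined by Brownian motion, and $0.297<\rho_0<0.349$. In the first range, the smoothed fit has about a third of the risk of the largest model even in the most favorable case. In the second, with a true model of fixed size, smoothing raises the average squared error from order $n^{-1}$ to order $n^{-1/3}$.

Section 5 shows that any fixed penalty above 2 removes the effect for such true models, while AIC can make it worse. Section 6 gives a finite-sample bound for the parametric bootstrap. Section 7 contains remarks and deferred proofs.

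It is known that bootstrap samples favor large models. Steck and Jaakkola (2003), Wagenmakers, Farrell, and Ratcliff (2004), and Janitza, Binder, and Boulesteix (2016) trace this to the inflated mean of the bootstrapped likelihood ratio. The first-order doubling above is their observation, and it affects the bootstrap model weights of Buckland, Burnham, and Augustin (1997). The random walk description of unresampled order selection is due to Shibata (1976) and Woodroofe (1982). To our knowledge the leverage term, the limit laws for the resampled order, and the risk floor are new.

Bühlmann and Yu (2002), Hjort (2014), and Kabaila and Wijethunga (2019) analyze smoothed selection with a fixed number of regressors. Buja and Stuetzle (2006) show that bagging can raise the mean squared error of a U-statistic by second-order amounts. High-dimensional results on resampled regression (El Karoui and Purdom 2018; Patil, Du, and Kuchibhotla 2022; Koriyama et al. 2024) do not reselect the model size within each resample. Other forms of averaging over nested models have oracle guarantees, among them Q-aggregation (Bellec and Yang 2019) and weights that minimize a bootstrap criterion (Song, Zou, and Wan 2024).

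## 2. NONPARAMETRIC BOOTSTRAP REPLICATIONS OF $C_p$

Let $X$ be a fixed $n\times K$ matrix of rank $K$. Model $m$, for $0\le m\le K$, uses the matrix $X_m$ of its first $m$ columns, with span $\mathcal L_m$. We observe

$$y=\mu+\epsilon,\qquad \mu\in\mathcal L_K,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I).\tag{2.1}$$

The design and $\mu$ may change with $n$. Gram–Schmidt orthogonalization alters none of the fits below, so we take $X'X=I$. We also set $\sigma=1$; in general, every risk is multiplied by $\sigma^2$.

A bootstrap sample contains case $i$ a total of $w_i$ times, the counts being multinomial with $n$ draws. Put $W=\operatorname{diag}(w_i)$ and $\|v\|_W^2=v'Wv$. The least squares fit of Model $m$ to the bootstrap sample, evaluated at the original design points, is $P_my$, where

$$P_m=X_m(X_m'WX_m)^{-1}X_m'W.\tag{2.2}$$

This is the projection onto $\mathcal L_m$ that is orthogonal for $\|\cdot\|_W$. Let $m^*$ be the smallest minimizer of

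$$C_p^*(m)=\|y-P_my\|_W^2+2\hat\sigma^2m.\tag{2.3}$$

Here $\hat\sigma^2$ is either the true variance or the usual unbiased estimate from the largest model and the original data. As in Efron's example, it is held fixed across replications. With $E_*$ denoting expectation over the counts, the replication, the ideal smoothed fit, and its risk are

$$\hat\mu^*=P_{m^*}y,\qquad \tilde\mu=E_*\hat\mu^*,\qquad R(\mu)=E\|\tilde\mu-\mu\|^2.\tag{2.4}$$

Taking $W=I$ gives the unsmoothed $C_p$ fit.

Some resamples are singular, so a convention is needed. We redraw a resample unless $X'WX\succeq X'X/2$, that is, unless

$$\|v\|^2\le2\|v\|_W^2\quad\text{for all }v\in\mathcal L_K.\tag{2.5}$$

Lemma 1 will show that the probability of a redraw is smaller than any power of $1/n$.

The leverages $h_{mi}$ of Model $m$ are the diagonal elements of $H_m=X_mX_m'$. They increase with $m$ and sum to $m$. Define

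$$h=\max_ih_{Ki},\qquad \Lambda_m=\sum_{i=1}^nh_{mi}^2,\qquad\text{so that}\qquad \frac{m^2}{n}\le\Lambda_m\le hm.\tag{2.6}$$

In particular $K/n\le h$. Sections 2 through 5 assume that

$$h\log^Cn\to0\quad\text{for every }C.\tag{2.7}$$

Call an event *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$. Write $U=\tilde O(V)$ if $|U|\le V\log^Cn$ is overwhelming for some constant $C$. Such statements will be uniform in $\mu$ and in the model sizes. By a union bound they hold for all model sizes at once, and therefore at randomly selected sizes.

For a standard normal vector $z$, a fixed vector $a$, and a fixed matrix $A$ with Frobenius norm $\|A\|_F$,

$$a'z=\tilde O(\|a\|),\qquad z'Az=\operatorname{tr}A+\tilde O(\|A\|_F).\tag{2.8}$$

The counts obey similar bounds. We index two independent replications by $b=1,2$, dropping $b$ when only one is involved. Matrix norms without a subscript are operator norms.

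**Lemma 1.** Assume (2.7). Let $\xi,\xi_1,\xi_2$ be independent Poisson(1) variables, and let $f$ and $g$ denote fixed polynomials. With or without redrawing, $\max_iw_i=\tilde O(1)$ and

$$\big\|X'\operatorname{diag}\{f(w_{1i},w_{2i})\}X-Ef(\xi_1,\xi_2)\,I\big\|=\tilde O(h^{1/2}).\tag{2.9}$$

If $Ef(\xi)=Eg(\xi)=0$, then for fixed $a$ and fixed symmetric $A$,

$$\begin{aligned}\sum_ia_if(w_i)&=\tilde O(\|a\|),\\ \sum_{i,l}A_{il}f(w_i)g(w_l)&=E\{f(\xi)g(\xi)\}\operatorname{tr}A+\tilde O(\|A\|_F).\end{aligned}\tag{2.10}$$

(See Remark A for the proof, and for (2.8).)

Define

$$T_m=\|P_m\epsilon\|_W^2,\qquad Z_m=T_m-2\hat\sigma^2m.\tag{2.11}$$

Neither depends on $\mu$. When $\mu=0$, $Z_m$ equals $C_p^*(0)-C_p^*(m)$, so the selected model maximizes it.

**Theorem 1.** Under (2.1) and (2.7), one can construct independent centered normal pairs $(u_{1j},u_{2j})$, $1\le j\le K$, with variances 2 and covariance 1, such that for $b=1,2$ and all $m\le K$,

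$$Z_{b,m}=S_{b,m}-\Lambda_m+\tilde O\{h^{1/2}(m^{1/2}+\Lambda_m)\},\qquad S_{b,m}=\sum_{j\le m}(u_{bj}^2-2).\tag{2.12}$$

The same expansion holds for $T_{b,m}-2m$.

The penalty $2m$ has been used up in centering the walk. The only restraint left is $\Lambda_m$, which is at most $hm$.

*Proof of Theorem 1.* The first three moments of $\xi$ are 1, 2, and 5. Given the counts, the stacked vector $v=(X'W_1\epsilon,X'W_2\epsilon)$ is centered normal, and its covariance matrix $\Gamma$ has blocks $X'W_aW_bX$. By (2.9),

$$\|\Gamma-\Gamma_0\|=\tilde O(h^{1/2}),\qquad \Gamma_0=\begin{pmatrix}2I&I\\I&2I\end{pmatrix}.$$

Write $v=\Gamma^{1/2}z$, with $z$ standard normal and independent of the counts, enlarging the probability space if $\Gamma$ is singular. Put $u=\Gamma_0^{1/2}z$, which has the stated distribution.

The matrix $Y=\Gamma^{1/2}-\Gamma_0^{1/2}$ satisfies $\Gamma^{1/2}Y+Y\Gamma_0^{1/2}=\Gamma-\Gamma_0$. Evaluating both sides as quadratic forms at the unit eigenvectors of $Y$, and using $\Gamma_0\succeq I$, gives $\|Y\|\le\|\Gamma-\Gamma_0\|$.

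Fix $b$ and $m$. Let $J$ extract the first $m$ coordinates of block $b$, and define

$$G=X_m'WX_m,\qquad D=G-I,\qquad N=X_m'(W^2-2W)X_m.$$

Then $\|G^{-1}\|\le2$, and $\|D\|$ and $\|N\|$ are $\tilde O(h^{1/2})$ by (2.9). Since $T_m=v'J'G^{-1}Jv$,

$$T_m-\|Ju\|^2=z'Az,\qquad A=\Gamma^{1/2}J'G^{-1}J\Gamma^{1/2}-\Gamma_0^{1/2}J'J\Gamma_0^{1/2}.$$

The matrix $A$ has rank at most $2m$ and norm $\tilde O(h^{1/2})$. Its trace is $\operatorname{tr}(G^{-1}X_m'W^2X_m)-2m=\operatorname{tr}(G^{-1}N)$. Applying (2.8) conditionally on the counts yields

$$T_m-2m=S_m+\operatorname{tr}(G^{-1}N)+\tilde O\{(hm)^{1/2}\}.\tag{2.13}$$

Now use $G^{-1}=I-D+DG^{-1}D$ to split the trace into three terms. By (2.10) and (2.6), the first is

$$\operatorname{tr}N=\sum_ih_{mi}(w_i^2-2w_i)=\tilde O(\Lambda_m^{1/2})=\tilde O\{(hm)^{1/2}\}.$$

The matrix with entries $(H_m)_{il}^2$ has trace $\Lambda_m$. Its Frobenius norm is at most $hm^{1/2}$, because $|(H_m)_{il}|\le h$ and $\sum_{i,l}(H_m)_{il}^2=m$. Also $E\{(\xi-1)(\xi^2-2\xi)\}=5-6+2=1$. Thus (2.10) gives

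$$\operatorname{tr}(DN)=\sum_{i,l}(H_m)_{il}^2(w_i-1)(w_l^2-2w_l)=\Lambda_m+\tilde O(hm^{1/2}).$$

In the same way $\|D\|_F^2=\Lambda_m+\tilde O(hm^{1/2})$, and hence

$$|\operatorname{tr}(DG^{-1}DN)|\le2\|N\|\,\|D\|_F^2=\tilde O\{h^{1/2}(m^{1/2}+\Lambda_m)\}.$$

Substitution into (2.13) proves the expansion of $T_m-2m$. Finally, $\hat\sigma^2=1+\tilde O(n^{-1/2})$ by (2.8), and $m/n^{1/2}\le(hm)^{1/2}$. This gives (2.12). □

## 3. THE SIZE OF THE SELECTED MODEL

In this section and the next we also assume that

$$K/\log^Cn\to\infty\quad\text{for every }C.\tag{3.1}$$

Call the design *balanced* if there is a constant $\kappa\in[1,\infty)$ such that

$$n\Lambda_m/m^2\to\kappa\quad\text{along every sequence }m=m_n\le K\text{ with }m\to\infty.\tag{3.2}$$

Polynomial regression at the Chebyshev points $\cos\vartheta_i$, where $\vartheta_i=\pi(i-\frac12)/n$, is an example. There $nh_{mi}=m+\sum_{k=1}^{m-1}\cos2k\vartheta_i$. Hence $h\le2K/n$, and orthogonality of the cosines gives $n\Lambda_m=m^2+(m-1)/2$ for $1\le m\le n/2$. With $K=\lfloor n^a\rfloor$ and $0<a<1$, conditions (2.7), (3.1), and (3.2) all hold, with $\kappa=1$.

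The walk in (2.12) has size $m^{1/2}$, so in a balanced design the leverage term overtakes it when $m$ is of order $n^{2/3}$. This leads to two cases. Let $(\mathcal B_1,\mathcal B_2)$ be a bivariate Brownian motion with standard components and correlation $1/4$.

- *Short list:* $\Lambda_K/K^{1/2}\to0$, with no balance required. Put $M=K$, $\gamma=1$, and $V_b(t)=\mathcal B_b(t)$.
- *Long list:* the design is balanced and $K/M\to\gamma\in(0,\infty]$, where $M=2(n/\kappa)^{2/3}$. Put $V_b(t)=\mathcal B_b(t)-t^2$.

For a balanced design, a short list means $K=o(n^{2/3})$, so the two cases exhaust the possibilities along subsequences. In either case define

$$\tau_b=\arg\max_{0\le t\le\gamma}V_b(t).\tag{3.3}$$

Almost surely the maximizer exists and is positive. It is unique because a continuous Gaussian process with nondegenerate increments almost surely does not attain its supremum twice (Kim and Pollard 1990, Lemma 2.6). For a short list, $\tau_b$ has the arcsine law. For $\gamma=\infty$, it has the one-sided version of Chernoff's (1964) distribution.

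Let $m^\circ$ be the size that would be selected if $\mu$ were zero, with the same errors and counts.

**Theorem 2.** Assume (2.1), (2.7), (3.1), and a short or long list.

(a) If $\mu\in\mathcal L_{m_0}$ with $m_0$ fixed, then $(m_1^*,m_2^*)/M$ converges in distribution to $(\tau_1,\tau_2)$, and $E(m^*/M)^2$ is bounded.

(b) For every sequence $\mu\in\mathcal L_K$, $E(m^\circ-m^*)_+=o(M)$.

By part (a), the bootstrap selection frequency of the true model tends to zero in probability, however strong its coefficients are. Part (b) says that no signal makes the selected model appreciably smaller than pure noise would.

*Proof of Theorem 2.* Theorem 1 provides an overwhelming event on which $\hat\sigma^2\le3/2$ and

$$|Z_m-S_m+\Lambda_m|\le h^{1/4}(m^{1/2}+\Lambda_m)\quad\text{for all }m.\tag{3.4}$$

*Moments.* Let $\mu\in\mathcal L_{m_0}$. For a short list, $m^*\le M$. For a long list, $M^3=8n^2/\kappa^2$, so every $m\ge M$ has $\Lambda_m\ge m^2/n\ge(8m)^{1/2}/\kappa$.

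The criterion (2.3) does not depend on $\mu$ for $m\ge m_0$. So if $m^*\ge M$ and $n$ is large, then on our event $Z_{m^*}\ge Z_{m_0}\ge-3m_0$, and (3.4) forces $S_{m^*}\ge(m^*)^2/(2n)$. The steps of $S$ have variance 8. By Kolmogorov's inequality, the probability that $S_m\ge m^2/(2n)$ for some $m\in[s,2s]$ is at most $64n^2/s^3$. Summing over $s=2^ktM$, $k\ge0$, gives

$$\Pr\{m^*\ge tM\}\le10\kappa^2t^{-3}+O(n^{-r})$$

for $t\ge1$ and every $r$. Since $m^*\le n$, the second moment of $m^*/M$ is bounded. The case $m_0=0$ covers $m^\circ$.

*Pure noise.* The steps $u_{1j}^2-2$ and $u_{2j}^2-2$ have covariance 2, and thus correlation $1/4$. Put $m(t)=\min(\lfloor Mt\rfloor,K)$. The ratio $\Lambda_{m(t)}/(8M)^{1/2}$ tends to 0 for a short list and to $\min(t,\gamma)^2$ for a long one. By monotonicity the convergence is locally uniform. Donsker's theorem and (3.4) then give

$$Z_{b,m(t)}/(8M)^{1/2}\Rightarrow V_b\{\min(t,\gamma)\},\tag{3.5}$$

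jointly in $b$ and locally uniformly in $t$.

Consider any sizes $\ell_b=O_p(M)$ that maximize $Z_b$ to within $o_p(M^{1/2})$. In any joint subsequential limit with (3.5), the limit of $\ell_b/M$ lies in $[0,\gamma]$ and maximizes $V_b$, so it equals $\tau_b$. Therefore $(m_1^\circ,m_2^\circ)/M\Rightarrow(\tau_1,\tau_2)$, and every such $\ell_b$ equals $m_b^\circ+o_p(M)$.

*General signal.* For $l<m$, let $\nu=(P_m-P_l)\mu$. Since $P_m-P_l$ is an orthogonal projection for $\|\cdot\|_W$,

$$C_p^*(l)-C_p^*(m)=Z_m-Z_l+\|\nu\|_W^2+2\nu'W\epsilon.\tag{3.6}$$

Given the counts, $\nu'W\epsilon$ is centered normal with variance at most $\|\nu\|_W^2\max_iw_i$, so it is $\tilde O(\|\nu\|_W)$. Completing the square shows that, on an overwhelming event, the last two terms of (3.6) sum to at least $-\log^Cn$ for all $l<m$.

If $m^*<m^\circ$, take $l=m^*$ and $m=m^\circ$, which makes the left side of (3.6) nonpositive. It follows that in all cases $\min(m^*,m^\circ)$ maximizes $Z$ to within $\log^Cn=o(M^{1/2})$. By the preceding step, $(m^\circ-m^*)_+=o_p(M)$. The moment bound for $m^\circ$ now gives (b).

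Finally, let $\mu\in\mathcal L_{m_0}$. With probability tending to one, $m^\circ\ge m_0$. Then $m^*\le m^\circ$, because the two criteria agree from $m_0$ on. Hence $m^*=m^\circ+o_p(M)$, which proves (a). □

## 4. THE RISK OF THE SMOOTHED FIT

Averaging would repair the oversized fits if their errors were unrelated. However, two replications share the original noise on every regressor that both select. The relevant constant is

$$\rho=E\min(\tau_1,\tau_2),\tag{4.1}$$

which is positive and finite.

**Theorem 3.** Assume (2.1), (2.7), (3.1), and a short or long list. Then

$$\inf_{\mu\in\mathcal L_K}R(\mu)=\{\rho+o(1)\}M.\tag{4.2}$$

Moreover, $R(\mu)=\{\rho+o(1)\}M$ for every sequence $\mu\in\mathcal L_{m_0}$ with $m_0$ fixed. For a short list,

$$\frac12-\frac2{\pi^2}\le\rho\le\frac12-\frac3{2\pi^2}.\tag{4.3}$$

(The proof is at the end of this section, except for (4.3), which is in Remark C.)

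The Chebyshev design gives (1.1), with $\rho_0$ and $\rho_\infty$ the values of (4.1) for a short list and for $\gamma=\infty$.

Efron (2014, Corollary 1) showed that his standard error for a smoothed estimate never exceeds $\widehat{\mathrm{sd}}$, the bootstrap standard deviation of the unsmoothed one. This is compatible with Theorem 3, because $\widehat{\mathrm{sd}}$ is computed from the same oversized models. Let $\widehat{\mathrm{sd}}_i^{\,2}$ be the ideal bootstrap variance of the fitted value $\hat\mu_i^*$.

**Corollary 1.** Under the assumptions of Theorem 3, with $\mu\in\mathcal L_{m_0}$ and $m_0$ fixed,

$$E\sum_{i=1}^n\widehat{\mathrm{sd}}_i^{\,2}=\{2E\tau_1-\rho+o(1)\}M.\tag{4.4}$$

The quantity that (4.4) is meant to estimate, the total variance of the unsmoothed fit, is bounded by Theorem 4(a) below. So a comparison of the two standard errors cannot signal a loss from smoothing, even when smoothing has multiplied the risk by a factor of order $M$.

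**Lemma 2.** Assume (2.1) and (2.7). Let $c_{ab}=2$ if $a=b$ and $c_{ab}=1$ otherwise. With $k=\min(m,l)$,

$$\langle P_{a,m}\epsilon,P_{b,l}\epsilon\rangle=c_{ab}k+\tilde O(k^{1/2}+h^{1/2}k).\tag{4.5}$$

*Proof.* We have $\|P_m\|\le2\max_iw_i=\tilde O(1)$. The matrix $P_{a,m}'P_{b,l}$ has rank at most $k$, so its Frobenius norm is $\tilde O(k^{1/2})$. Its trace is

$$\operatorname{tr}\{(X_m'W_aX_m)^{-1}(X_m'X_l)(X_l'W_bX_l)^{-1}(X_l'W_bW_aX_m)\}.$$

Replace the three random factors in turn by $I$, $I$, and $c_{ab}X_l'X_m$. By (2.9), each replacement changes the product by a matrix of rank at most $k$ and norm $\tilde O(h^{1/2})$. The final trace is $c_{ab}k$. Now apply (2.8) given the counts. □

*Proof of Theorem 3 and Corollary 1.* Write

$$\hat\mu^*-\mu=P_{m^*}\epsilon+d_{m^*},\qquad d_m=P_m\mu-\mu.$$

Suppose $\mu\in\mathcal L_r$, where $r\le K$. Then $d_m=0$ for $m\ge r$. If $m^*<r$, the inequality $C_p^*(m^*)\le C_p^*(r)$ says that $\|(P_r-P_{m^*})y\|_W^2\le2\hat\sigma^2(r-m^*)$. Since $(P_r-P_{m^*})\mu=-d_{m^*}$, the triangle inequality and (2.5) give

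$$\|d_{m^*}\|\le2\hat\sigma r^{1/2}+(2T_r)^{1/2}=\tilde O(r^{1/2}).\tag{4.6}$$

Also $\|P_m\epsilon\|^2\le2T_m\le2n\|\epsilon\|^2$. Thus every moment of $\|\hat\mu^*-\mu\|$ is bounded by a power of $n$, uniformly in $\mu$. By the Cauchy–Schwarz inequality, complements of overwhelming events contribute $o(1)$ to the expectations below.

For fixed $m$, the vector $d_m$ depends only on the counts, so (2.8) gives

$$\langle d_{a,m},P_{b,l}\epsilon\rangle=\tilde O(\|d_{a,m}\|).\tag{4.7}$$

First let $\mu\in\mathcal L_{m_0}$. Apply (4.5)–(4.7) at the selected sizes, with $r=m_0$. These sizes have expectation $O(M)$, so the error terms have expectation $O\{(M^{1/2}+h^{1/2}M)\log^Cn\}=o(M)$. By Theorem 2(a),

$$\begin{aligned}E\langle\hat\mu_a^*-\mu,\hat\mu_b^*-\mu\rangle&=c_{ab}E\min(m_a^*,m_b^*)+o(M)\\&=c_{ab}M\,E\min(\tau_a,\tau_b)+o(M).\end{aligned}\tag{4.8}$$

For $a\ne b$ the left side is $R(\mu)$, because the replications are independent given $y$. This proves the second assertion of the theorem. Subtracting that case from the case $a=b$ proves Corollary 1.

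Now take any sequence $\mu\in\mathcal L_K$. We compare $\tilde\mu-\mu$ with $\tilde\mu^\circ=E_*P_{m^\circ}\epsilon$, the smoothed fit to the noise alone. Apply (4.5)–(4.7) with $r=K$, at the sizes $m_1^*$ and $m_2^\circ$. Their minimum is at most $m_2^\circ$, whose expectation is $O(M)$. Also $K^{1/2}\log^Cn=o(M)$ for both short and long lists. Therefore

$$\begin{aligned}E\langle\tilde\mu-\mu,\tilde\mu^\circ\rangle&=E\langle P_{1,m_1^*}\epsilon+d_{1,m_1^*},\,P_{2,m_2^\circ}\epsilon\rangle\\&=E\min(m_1^*,m_2^\circ)+o(M)\\&\ge E\min(m_1^\circ,m_2^\circ)-E(m_1^\circ-m_1^*)_++o(M).\end{aligned}$$

By Theorem 2, the last line is $\rho M+o(M)$. By (4.8), $E\|\tilde\mu^\circ\|^2=R(0)=\rho M+o(M)$. The Cauchy–Schwarz inequality now gives $R(\mu)\ge\rho M+o(M)$. Since the sequence $\mu$ was arbitrary, (4.2) follows. □

## 5. LARGER PENALTIES AND AIC

Because the penalty 2 is exactly critical, small changes in the criterion matter a great deal. One possible change is to replace 2 in (2.3) by a larger constant $\lambda$. Another is to use AIC,

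$$\mathrm{AIC}^*(m)=n\log\|y-P_my\|_W^2+2m,\tag{5.1}$$

which agrees with $C_p$ to first order.

**Theorem 4.** Assume (2.1) and (2.7), and let $\mu\in\mathcal L_{m_0}$ with $m_0$ fixed.

(a) The unsmoothed $C_p$ fit has risk $O(1)$.

(b) For each fixed $\lambda>2$, the smoothed fit with penalty $\lambda\hat\sigma^2m$ has risk $O(1)$.

(c) Suppose the design is balanced with $\kappa<2$, and $K/n^{2/3}\to\infty$. Then under AIC, $m^*/K\to1$ in probability, and the smoothed fit has risk $\{1+o(1)\}K$.

Part (a) is classical and is included for comparison. Remark B proves it together with (b). In the setting of (c), which includes the Chebyshev design with $2/3<a<1$, smoothed $C_p$ has risk of order $n^{2/3}$. Smoothed AIC has asymptotically the risk of the largest model.

*Proof of (c).* First take $\mu=0$. By (2.8) and Theorem 1,

$$\|\epsilon\|_W^2=n+\tilde O(n^{1/2}),\qquad T_m=2m+\tilde O(m^{1/2}+hm).$$

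Expanding the logarithm, and using $m/n\le h$ and $m^2/n\le\Lambda_m$, gives

$$\begin{aligned}\mathrm{AIC}^*(0)-\mathrm{AIC}^*(m)&=-n\log\big(1-T_m/\|\epsilon\|_W^2\big)-2m\\&=T_m-2m+T_m^2/(2n)+\tilde O(m/n^{1/2}+m^3/n^2)\\&=S_m+2m^2/n-\Lambda_m+\tilde O\{h^{1/2}(m^{1/2}+\Lambda_m)\}.\end{aligned}\tag{5.2}$$

Here $\max_m|S_m|=O_p(K^{1/2})=o_p(K^2/n)$. At $m=\lfloor Kt\rfloor$, expression (5.2) divided by $K^2/n$ therefore converges in probability to $(2-\kappa)t^2$, uniformly on $[0,1]$. This limit has its unique maximum at $t=1$.

For $\mu\in\mathcal L_{m_0}$, the criterion is unchanged when $m\ge m_0$, and $\mathrm{AIC}^*(m)\ge\mathrm{AIC}^*(m_0)-2m_0$ when $m<m_0$. Hence $m^*/K\to1$ in probability.

If $m^*<m_0$, then $\|(P_{m_0}-P_{m^*})y\|_W^2\le(e^{2m_0/n}-1)\|\epsilon\|_W^2$. As at (4.6), it follows that $\|d_{m^*}\|=\tilde O(1)$, with moments bounded by powers of $n$. The argument for the first line of (4.8) now shows that the risk is $E\min(m_1^*,m_2^*)+o(K)=K+o(K)$. □

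## 6. THE PARAMETRIC BOOTSTRAP

Efron's parametric version resamples from the fitted full model, $y^*\sim\mathcal N_n(H_Ky,I)$, with the variance known. The design is not resampled, so no leverage term appears, and the risk grows in proportion to $K$ for lists of any length.

Let $p_j$ be the probability that a $K$-step random walk from zero, with steps $2\chi_1^2-2$, has its maximum at time $j$ or later.

**Theorem 5.** Under (2.1) with known variance $\sigma^2=1$, for every design, every $K$, and every $\mu$, the parametrically smoothed $C_p$ fit satisfies

$$E\|\tilde\mu-E\tilde\mu\|^2\ge\sum_{j=1}^Kp_j^2.\tag{6.1}$$

As $K\to\infty$, the right side is $\{1/2-2/\pi^2+o(1)\}K$.

*Proof.* Let $\theta=X'\mu$, $e=X'\epsilon$, and $x=X'y^*$. Then $x\sim\mathcal N_K(\theta,2I)$ and $E(e\mid x)=(x-\theta)/2$. The $j$th coordinate of $X'\tilde\mu$ is $s_j=E_*[x_j1\{m^*\ge j\}]$.

The event $\{m^*\ge j\}$ occurs exactly when some $m\ge j$ has $\sum_{l<i\le m}(x_i^2-2)>0$ for all $l<j$. It is thus increasing in each $x_i^2$. These variables are independent and stochastically smallest at $\theta=0$, so $\Pr\{m^*\ge j\}\ge p_j$.

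Given the other coordinates, the event has the form $\{|x_j|>c\}$ for some $c\ge0$, up to a null set. With $f$ the density of $x_j$, integration by parts gives

$$\tfrac12E\big[(x_j-\theta_j)x_j1\{|x_j|>c\}\big]=\Pr\{|x_j|>c\}+cf(c)+cf(-c).$$

Averaging over the other coordinates shows that $\operatorname{cov}(s_j,e_j)\ge\Pr\{m^*\ge j\}\ge p_j$. Since $e_j$ has variance 1, $\operatorname{var}(s_j)\ge p_j^2$, which proves (6.1).

By the arcsine law, $p_{\lceil Kt\rceil}$ tends to $p(t)=1-(2/\pi)\arcsin t^{1/2}$. Dominated convergence and the integral (7.2) give the limit. □

## 7. REMARKS AND DEFERRED PROOFS

**A. Proof of Lemma 1.** We use two published inequalities.

The first is the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3). If $Y_i$ are independent, centered, symmetric $K\times K$ matrices with $Y_i^2\preceq A_i^2$ for fixed symmetric $A_i$, then

$$\Pr\Big\{\Big\|\sum Y_i\Big\|\ge t\Big\}\le2K\exp\Big(-\frac{t^2}{8\|\sum A_i^2\|}\Big).$$

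The second follows from the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1). If $z$ has independent centered coordinates with sub-Gaussian norms at most $L$, then for $t\ge1$ and an absolute constant $c>0$,

$$\Pr\{|z'Az-Ez'Az|>tL^2\|A\|_F\}\le2e^{-ct}.$$

Taking $t=\log^2n$ gives the second part of (2.8). The first part is the normal tail bound.

Suppose first that the counts are independent Poisson(1) variables. It is overwhelming that all of them are at most $\log n$. Conditioning on this event preserves independence and changes each fixed moment by less than any power of $1/n$. The required recenterings are therefore negligible, and the polynomials are bounded by some $L=\log^Cn$.

If $x_i'$ is the $i$th row of $X$, then $\|\sum_i(x_ix_i')^2\|\le h$. The matrix inequality thus gives (2.9), and its scalar case gives the first part of (2.10). For the second part, apply Hanson–Wright to the vectors with entries $f(w_i)+g(w_i)$ and $f(w_i)-g(w_i)$, and subtract.

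Multinomial counts are Poisson counts conditioned to sum to $n$. That event has probability at least $1/(en^{1/2})$ for each replication, so overwhelming events remain overwhelming. In particular (2.5) is overwhelming, by (2.9) and (2.7). Conditioning on it therefore preserves all the conclusions. □

**B. Proof of Theorem 4(a) and (b).** In case (a), put $W=I$ and $\lambda=2$. Then $T_m$ is a random walk with mean step $a=1$. In case (b), Theorem 1 gives $T_m\le\sum_{j\le m}u_j^2+h^{1/4}m$ on an overwhelming event, and the walk on the right has mean step $a=2$.

In both cases, choose $a<\lambda'<\lambda''<\lambda$, and restrict further to the overwhelming event $\lambda\hat\sigma^2\ge\lambda''$. Let $r=\max(m^*,m_0)$. Comparing the criterion at $r$ and $m_0$ gives $T_r\ge\lambda''(r-m_0)$, and so

$$(1-\lambda'/\lambda'')T_r\le\lambda'm_0+\max_m(T_m-\lambda'm).\tag{7.1}$$

For large $n$, the maximum is bounded by the all-time maximum of a random walk with a fixed step distribution of negative mean and finite variance. Such a maximum has finite expectation (Kiefer and Wolfowitz 1956).

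As at (4.6), $\|\hat\mu^*-\mu\|\le2(2T_r)^{1/2}+(2\lambda m_0)^{1/2}\hat\sigma$, and the exceptional event is negligible. Thus $E\|\hat\mu^*-\mu\|^2=O(1)$. This proves (a), and Jensen's inequality gives (b). □

**C. The constant for short lists.** Here $\Pr\{\tau_1>t\}=p(t)=1-(2/\pi)\arcsin t^{1/2}$. The substitution $t=\cos^2\vartheta$ gives

$$\int_0^1p(t)\,dt=\frac12,\qquad\int_0^1p(t)^2\,dt=\frac4{\pi^2}\int_0^{\pi/2}\vartheta^2\sin2\vartheta\,d\vartheta=\frac12-\frac2{\pi^2}.\tag{7.2}$$

Let $a_k$ be the squared norm of the $k$th Wiener chaos component of $1\{\tau_1>t\}$, so that $\sum_{k\ge1}a_k=p(1-p)$. Since the Brownian motions have correlation $1/4$, Mehler's formula gives

$$\Pr\{\tau_1>t,\tau_2>t\}=p^2+\sum_{k\ge1}4^{-k}a_k.$$

This lies between $p^2$ and $p^2+p(1-p)/4$. Integration over $t$ proves (4.3). □

**D. The calculation of Table 1.** For a random walk with continuous steps, let $q_i$ be the probability that it is positive at time $i$. Set $\alpha_0=\beta_0=1$ and

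$$k\alpha_k=\sum_{i=1}^kq_i\alpha_{k-i},\qquad k\beta_k=\sum_{i=1}^k(1-q_i)\beta_{k-i}.$$

By the Sparre Andersen identities (Feller 1971, chap. XII), the maximum of a seven-step walk occurs at time $j$ with probability $\alpha_j\beta_{7-j}$. The last two rows of the table use $q_i=\Pr\{\chi_i^2>i\}$ and $q_i=\Pr\{\chi_i^2>2i\}$. The comparison with Gupta and Lahiri is only an illustration, since a tenth-degree polynomial in a normal covariate has large leverages at $n=200$.

**E. Finitely many replications.** An average of $B$ replications has risk $R(\mu)+B^{-1}E\sum_i\widehat{\mathrm{sd}}_i^{\,2}$. The floor (4.2) therefore holds for every $B$. By Corollary 1, it is attained asymptotically at true models of fixed size whenever $B\to\infty$. If $B$ is bounded by a power of $n$, it is overwhelming that no resample is redrawn.

**F. Scope.** Our proofs use normal errors of constant variance, the setting for which $C_p$ was designed. The results concern squared error summed over the design points, and do not address the coverage of Efron's intervals. Nor do they show that smoothing is harmful with six candidate models, as in his example. With very few candidates, it helps at some parameter values and hurts at others (Hjort 2014).
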